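# Limits to recursive methods for incentive problems with unbounded utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Atkeson–Lucas planning problem with finitely many Markov taste shocks and utility that is unbounded below, such as the logarithm. If taste transitions depend on a public shock and may have probability zero, no algorithm can distinguish economies with nearly full insurance from economies with nearly none. Twelve tastes suffice. Even without public shocks or zero transitions, every non-empty compact convex set is a section of the dual state space of some economy. For CRRA utility with risk aversion at least one, either bounds on consumption or strictly positive probabilities make the optimal value computable.

## 1 Introduction

Recursive methods are the main tool for solving dynamic incentive problems. Messner, Pavoni and Sleet (2011), henceforth MPS, organize them into primal methods, whose state is a utility promise, and dual methods, whose state is a utility weight. They identify an important advantage of the latter. If the objective is bounded above and agent utilities are bounded, the dual value function is finite everywhere, so no endogenous state space has to be found (their Corollary 1 and Proposition 12). They also give conditions for convergent value iteration, with the aim of relaxing boundedness.

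Logarithmic utility is unbounded below, as is CRRA utility with risk aversion above one. We ask how much of the theory can be extended to such preferences. Our setting is the leading example in MPS, the Atkeson–Lucas component planner. There is one agent, one good and a common discount factor. The objective is utilitarian and strictly concave, and the constraints are linear in utility.

Our main result, Theorem 1, is a lower bound that applies to every method. Let the transition matrix of the private taste depend on a public shock, and allow it to have zero entries. Then no algorithm can tell whether the optimal value is close to the first best or close to the value of ignoring all reports. This is so for every discount factor, with twelve tastes and seven public shocks. Theorem 2 gives a single such economy, with more states, rational data and logarithmic utility, whose value over bounded plans is not the limit of any computable sequence of upper bounds.

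The obstacle is the dual state space. When utility is unbounded below, the dual value is infinite if multipliers force a negative weight on utility after some history. Discounting does not weaken this restriction, however remote the history. In our economies the boundary of the dual state space determines the optimal first period multiplier, and that boundary cannot be located.

Two further results delimit the problem. Theorem 3 shows that the dual state space can contain any compact convex set as a section, even with no public shock and strictly positive transitions. Theorem 4 shows, for CRRA utility with risk aversion at least one, that the optimal value is computable if consumption is confined to a compact interval or all probabilities are positive. Thus neither unbounded utility nor zero probabilities can be removed from Theorem 1.

Section 2 discusses the literature and Section 3 sets out the framework. Section 4 treats optimal values, Section 5 dual state spaces and Section 6 approximation. Longer proofs are in Appendix A. Appendix B contains the required results on automata.

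## 2 Literature

The model is that of Atkeson and Lucas (1992), with persistence handled as in Fernandes and Phelan (2000). The theory of weight-based recursions has been extended since MPS by Pavoni, Sleet and Messner (2018), Marcet and Marimon (2019), Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025). These papers give sufficient conditions for particular operators to recover optimal values. Loch-Temzelides (2026) proves that finite contracts approximate optimal welfare in a continuous time Atkeson–Lucas economy with non-negative power utility. Our Theorem 4 is in a similar spirit.

Lower bounds for dynamic mechanism design include the NP-hardness results of Papadimitriou et al (2016) and Zhang and Conitzer (2021). They concern finite horizons, for which a finite computation suffices. The closest result to Theorem 1 that we know is due to Madani, Hanks and Condon (2003). They show that undiscounted values of partially observed decision problems cannot be approximated. Discounted values with bounded payoffs can be, by truncation. We show that incentive constraints and unbounded utility bring the difficulty into a discounted concave problem.

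The use of severe punishments on rare events goes back to Mirrlees (1999). In his argument the event is informative about the agent's action. Our public shocks carry no information about the initial taste. They matter because initial types expect different marginal utilities after them. On the computational side we use undecidability theorems of Rote (2024), and amplification ideas from Freivalds (1981), Condon and Lipton (1989) and Gimbert and Oualhadj (2010).

Guo and Hörner (2020) and Abreu, Brooks and Sannikov (2020) exhibit convex payoff sets with infinitely many extreme points. We know of no earlier counterpart to Theorem 3.

## 3 Framework

### 3.1 Shocks and payoffs

There are $K$ private states with distinct tastes $\theta_k>0$, collected in a vector $\theta$. The first state $k_1$ has distribution $\nu$. At each date $t\ge2$ a public shock $s_t$ is drawn from a finite set, with probabilities $p_s>0$ and independently of the past. Then $k_t$ is drawn from row $k_{t-1}$ of a stochastic matrix $\pi^{s_t}$. The agent's flow payoff is $\theta_{k_t}v(c_t)$ and the discount factor is $\beta\in(0,1)$.

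With a single value of $s$ this is Example 2 of MPS, with the price of resources set to one. In general $(s_t,k_t)$ is a finite Markov chain with a public and a private component, as their Section 6 allows.

**Assumption 1.** *The function $v:(0,\infty)\to\mathbb R$ is differentiable, strictly increasing and strictly concave. Also, $v(c)\to-\infty$ as $c\to0$ and $v'(c)\to0$ as $c\to\infty$.*

This assumption is maintained throughout. Let $A$ be the range of $v$, let $C$ be its inverse and define
$$J(y)=\sup_{a\in A}\{ya-C(a)\}.$$
The function $J$ is finite, continuous and strictly convex on $[0,\infty)$, with $J(0)=0$. It equals $\infty$ for $y<0$. For logarithmic utility, $J(y)=y\log y-y$.

### 3.2 Plans and values

A plan $\alpha=\{a_t\}$ assigns a utility $a_t\in A$ to each history of public shocks and reports. The set $\Omega$ consists of the *bounded* plans, those with values in some compact subset of $A$. The subset may vary with the plan. Under truthful reporting, put
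$$w_k(\alpha)=E\Big[\sum_{t\ge1}\beta^{t-1}\theta_{k_t}a_t\,\Big|\,k_1=k\Big],\qquad \mathcal C(\alpha)=E\sum_{t\ge1}\beta^{t-1}C(a_t).$$
Let $a_l$ be the first action after report $l$, and $\alpha_{l,s}$ the continuation after $l$ and public shock $s$. The incentive constraints are the vector inequalities
$$w(\alpha)\ \ge\ \theta a_l+\beta\sum_sp_s\pi^s w(\alpha_{l,s}),\qquad l=1,\dots,K. \tag{1}$$
Coordinate $l$ of the $l$-th inequality is an equality by definition. Let $\Omega_1$ contain the plans in $\Omega$ that satisfy (1) after every history. As plans are bounded, this is equivalent to truth-telling being optimal against all reporting strategies after every history.

The weight domain value function and the optimal value are
$$V(\mu)=\sup_{\alpha\in\Omega_1}\{\mu\cdot w(\alpha)-\mathcal C(\alpha)\},\qquad P=V(\nu).$$
When $\nu>0$, the weights $\zeta$ of MPS correspond to $\mu_k=\nu_k(1+\zeta_k)$. The *dual state space* is $\operatorname{Dom}V=\{\mu:V(\mu)<\infty\}$.

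The value of ignoring reports and the first best value are
$$\underline P=E\sum_{t\ge1}\beta^{t-1}J\big(E[\theta_{k_t}\mid s_2,\dots,s_t]\big),\qquad \overline P=E\sum_{t\ge1}\beta^{t-1}J(\theta_{k_t}).$$
They satisfy $\underline P\le P\le\overline P$.

A real number is *approximable from below* if it is the supremum of a computable sequence of rationals, and *approximable from above* if it is the infimum of one. It is *computable* if it is both.

### 3.3 A motivating example

Consider one period, with equally likely tastes $\theta_L=1$ and $\theta_H=2$. After report $H$ the planner may impose a punishment that costs type $H$ an amount $x\ge0$ and costs a lying type $L$ the amount $rx$. Attach the multiplier $\eta/2$ to the constraint $a_L\ge a_H-rx$. The dual problem is
$$\inf_{\eta\ge0}\ \tfrac12\Big\{J(1+\eta)+J(2-\eta)+\sup_{x\ge0}(\eta r-1)x\Big\}.$$
The last term is zero for $\eta\le1/r$ and infinite otherwise. It matters only through its effective domain, and the minimizer is $\eta=\min\{1/2,1/r\}$. Define
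$$\underline J=J(3/2),\qquad \overline J=\tfrac12[J(1)+J(2)].$$
For $r\le2$ the value is $\underline J$ and there is no insurance. As $r\to\infty$ it rises to the first best $\overline J$. In the economies that follow, $r$ is determined by the shock process.

## 4 Optimal values

### 4.1 A family of economies

**Definition 1.** An *automaton* has a finite alphabet and a finite set of states, with a rational stochastic matrix for each letter. Two states, acc and rej, are absorbing. The others are *live*, and there is a rational initial distribution on them. After a word $u$, let $q(u)$ be the probability of acc and $\ell(u)$ the probability of a live state. The *value* is $\rho=\sup_u q(u)$. We require that $q\to\rho$ and $\ell\to0$ along some sequence of words.

**Lemma 1.** *1) Fix an integer $R\ge3$. No algorithm, given an automaton with ten states and six letters for which either $\rho\le1/R$ or $\rho=1$, decides which case holds. 2) There is an automaton with $\ell(u)>0$ for all $u$ whose value lies in $(1/2,2/3)$ and is not computable.*

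*Proof.* See Appendix B. □

Take an automaton, an integer $R\ge3$ and a rational $\delta\in(0,1/R)$. The private states are those of the automaton together with $L$ and $H$. The distribution $\nu$ puts probability $1/2$ on each of $L$ and $H$. Tastes are as follows.

| State | $L$ | $H$ | acc | rej | live states |
|---|---|---|---|---|---|
| Taste | $1$ | $2$ | $R\delta$ | $\delta$ | $\delta$ times fixed distinct rationals in $[1/4,1/2]$ |

With probability $\delta$ the public shock is a *reset*, which redraws the private state from $\nu$. Otherwise it is a uniformly drawn letter. (For Theorem 2 we omit resets.) After a letter:

- automaton states move according to the letter's matrix;
- $H$ moves to rej;
- $L$ moves to rej with probability $1/2$, and otherwise to a draw from the automaton's initial distribution.

Suppose no reset has occurred by date $t\ge2$, and let $u_t=s_3\cdots s_t$. An initial type $H$ then has taste $\delta$. Write $\delta r(u_t)$ for the expected taste of an initial type $L$, given the public history. From the table,
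$$1+\tfrac{R-1}2q(u)-\tfrac38\ell(u)\ \le\ r(u)\ \le\ 1+\tfrac{R-1}2q(u)-\tfrac14\ell(u). \tag{2}$$
Consequently,
$$r^*:=\sup_u r(u)=1+\tfrac{R-1}2\rho. \tag{3}$$

**Punishments.** Fix a word $u$ and put $t=|u|+2$. Let $\mathcal E$ be the event that there is no reset by $t$ and $u_t=u$. After a first report $H$, lower $a_t$ on $\mathcal E$ by $x/(\beta^{t-1}\delta\Pr(\mathcal E))$, whatever the later reports. We call this *punishment $(u,x)$*. It is feasible for every $x\ge0$, since $v$ is unbounded below. It costs type $H$ exactly $x$ and costs a lying type $L$ exactly $r(u)x$. It saves resources and leaves later incentive constraints unchanged.

**A Lagrangian.** Let type $L$ report $H$, then report rej until the first reset, and tell the truth from that reset on. Let $G(\alpha)$ be his gain from this deviation, and let $F(\alpha)=\nu\cdot w(\alpha)-\mathcal C(\alpha)$. Public shocks and reports have the same joint law under the deviation as under truthful reporting by $H$. Hence, with $E_L$ and $E_H$ denoting conditioning on $k_1$,
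$$F-\tfrac\eta2G=\tfrac12E_L\sum_{t\ge1}\beta^{t-1}\big[(1+\eta)\theta_{k_t}a_t-C(a_t)\big]+\tfrac12E_H\sum_{t\ge1}\beta^{t-1}\big[y_ta_t-C(a_t)\big], \tag{4}$$
where
$$y_t=\begin{cases}2-\eta& t=1,\\ \delta(1-\eta r(u_t))& t\ge2,\text{ before the first reset},\\ (1-\eta)\theta_{k_t}&\text{from the first reset on.}\end{cases}$$
On $\Omega_1$ we have $G\le0$, so (4) bounds $F$ from above for $\eta\ge0$. All the weights $y_t$ are non-negative if $0\le\eta\le1/r^*$.

### 4.2 Full insurance or none

**Theorem 1.** *Fix $v$ satisfying Assumption 1, $\beta\in(0,1)$ and $0<\varepsilon<(\overline J-\underline J)/2$. There is a family of economies with twelve tastes and seven public shocks with the following properties. Its members differ only in their rational transition matrices, which have zero entries.*

1. *In every member, $|\underline P-\underline J|\le\varepsilon$ and $|\overline P-\overline J|\le\varepsilon$.*
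2. *In every member, either $P\le\underline J+\varepsilon$ or $P\ge\overline J-\varepsilon$.*
3. *No algorithm, given the transition matrices, decides which alternative holds.*

*Proof.* Apply the construction, with resets, to the automata of Lemma 1(1). Write $o(1)$ for terms that vanish as $\delta\to0$ with $R$ fixed, uniformly over the automata.

Consider any weights that, for $t\ge2$, lie in $[0,2R\delta]$ before the first reset and in $[0,4]$ from then on. The expected discounted sum of $J$ at these weights over $t\ge2$ is $o(1)$. This follows because $J$ is continuous, $J(0)=0$ and a reset occurs by date $t$ with probability at most $t\delta$. In particular, $\underline P=\underline J+o(1)$ and $\overline P=\overline J+o(1)$.

Suppose $\rho\le1/R$. Then $r^*\le2$ by (3). Set $\eta=1/2$ in (4) and bound each bracket by $J$ of its weight. Both first period weights equal $3/2$, so $P\le\underline J+o(1)$.

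Suppose $\rho=1$, and choose $u$ with $r(u)\ge R/2$. At date 1 offer the first best utilities $a_L<a_H$. From date 2 on use the plan that attains $\underline P$, which ignores reports. Add punishment $(u,x)$ with $x=(a_H-a_L)/r(u)$. Type $L$ is indifferent between the two reports. Type $H$ prefers the truth, since $2(a_H-a_L)>x$. Assign each other initial state, which has probability zero, the option it prefers. This plan is in $\Omega_1$, and so
$$P\ \ge\ \overline J-x/2-o(1)\ \ge\ \overline J-(a_H-a_L)/R-o(1).$$

Fix $R$ large and then $\delta$ small. Parts 1 and 2 follow. The two alternatives are exclusive, so part 3 follows from Lemma 1(1). □

For logarithmic utility, $\overline J-\underline J=\log2-\frac32\log\frac32>0.084$. Thus no algorithm computes $P$ to within $0.04$.

**Remark 1.** The restriction to bounded plans is not responsible for Theorem 1. The upper bound (4) holds for every plan with absolutely summable payoffs that deters the one deviation described above. That deviation must be deterred, however. For unbounded plans, the one period constraints (1) alone need not make truth-telling optimal.

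**Remark 2.** These economies are otherwise regular. Resets make the shock process ergodic. The Slater condition of MPS also holds. Starting from a constant plan, raise the first action after report $l$ by $e\theta_l$, for small $e>0$. Then collect expected discounted utility $e\theta_l^2/2$ if a reset occurs at date 2. Every type strictly prefers the truth.

### 4.3 A single economy

**Theorem 2.** *Let $v=\log$ and let $\beta\in(0,1)$ be rational. There is an economy with rational data, a public shock and some zero transitions whose value $P$, taken over bounded plans, is not approximable from above.*

*Proof.* See Appendix A. □

Value iteration started above the true value function produces upper bounds on $P$. This includes the primal and dual iterations in Section 10 of MPS and the piecewise linear upper bounds in their Section 11. In the economy of Theorem 2, whenever such a sequence of bounds can be computed, its infimum is strictly greater than $P$. No choice of operator, state variable, grid or starting function avoids this.

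## 5 Dual state spaces

We now remove the public shock and the zero transitions. Call an economy *plain* if there is no public shock, $\theta_k=k$, $\nu$ is uniform and $\pi$ is strictly positive. Proposition 12 of MPS shows that $\operatorname{Dom}V$ is convex. The next result shows that nothing more can be said in general about the shape of its compact sections.

**Theorem 3.** *Fix $v$ satisfying Assumption 1 and $\beta\in(0,1)$.*

1. *For each non-empty compact convex $X\subset\mathbb R^d$ there are a plain economy with $K=12d+111$ and real transition probabilities, and an injective affine map $\mu:\mathbb R^d\to\mathbb R^K$, such that*
$$X=\{z:\mu(z)\in\operatorname{Dom}V\}.$$
2. *There is a plain economy with $K=57$ and rational $\pi$ in which no algorithm decides whether a given rational weight is in $\operatorname{Dom}V$.*

*Proof.* See Appendix A. □

The number of tastes in part 1 depends on the dimension of $X$ alone. The proof combines two lemmas. For matrices $M_1,\dots,M_m$ and a word $u=s_1\cdots s_t$, write $M_u=M_{s_1}\cdots M_{s_t}$. The empty word gives the identity.

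**Lemma 2.** *Let $M_1,\dots,M_m$ be non-negative $n\times n$ matrices and let $c\in\mathbb R^n$. There are a plain economy with $K=m(n+2)+3$ and an $n\times K$ matrix $D$ such that:*

1. *if $x\ge0$ and $x^\top M_uc\ge0$ for all $u$, then $V(-D^\top x)\le0$;*
2. *if $x\in\mathbb R^n$ and $x^\top M_uc<0$ for some $u$, then $V(-D^\top x)=\infty$.*

*If the $M_s$ and $c$ are rational, so are $\pi$ and $D$.*

*Proof.* See Appendix A. □

**Lemma 3.** *Let $X\subset\mathbb R^d$ be non-empty, compact and convex, and let $n=4d+34$. There are three non-negative $n\times n$ matrices, a vector $c$ and an affine map $x:\mathbb R^d\to\mathbb R^n$, non-negative on $X$, such that*
$$X=\{z:x(z)^\top M_uc\ge0\text{ for all }u\}.$$

*Proof.* See Appendix B. □

## 6 Approximation

For a compact interval $I\subset A$, let $P_I$ be the optimal value when all actions must lie in $I$. This amounts to a positive floor and a ceiling on consumption.

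**Theorem 4.** *Let $v=\log$, or let $v(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>1$ rational. Let all other data be rational.*

1. *An algorithm computes $P_I$ to any accuracy from the data and a compact interval $I\subset A$ with rational endpoints. Hence $P=\sup_IP_I$ is approximable from below.*
2. *An algorithm computes $P$ to any accuracy from the data, provided that $\nu$ and all the $\pi^s$ are strictly positive.*

*Proof.* See Appendix A. □

A common way to handle logarithmic utility is to bound consumption and then relax the bounds. Part 1 shows that this procedure converges. Theorem 2 shows that it has no general stopping rule. In that economy, no computable sequence of intervals $I_n$ satisfies $P-P_{I_n}\le1/n$ for all $n$.

## 7 Conclusion

Bounded utility gives the recursive dual problem a known state space. When utility is unbounded below, sections of that space can have any compact convex shape. With public shocks and zero transitions, its boundary can determine the optimal value in a way that no algorithm can approximate. An extension of recursive methods to such preferences must therefore restrict the shock process, and for CRRA utility full support is enough.

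These are worst case results, and the economies of Section 4 use very small tastes. We have not determined whether $P$ is computable when zero transitions are allowed but there is no public shock.

## Appendix A: Proofs

**Proof of Theorem 2.** Apply the construction of Section 4.1, without resets, to the automaton of Lemma 1(2). Take $R=9$. Then $r^*=1+4\rho\in(3,4)$, and $\eta^*=1/r^*$ lies in $(1/4,1/3)$. Since $\rho=\sup_uq(u)$ is approximable from below but not computable, $\eta^*$ is approximable from above but not from below. We write $o(1)$ for terms that vanish as $\delta\to0$.

*Step 1: a dual function.* Let $P'$ be the value of the same economy with $\nu$ replaced by the law of $k_2$ given $k_1=L$. Put
$$T=\beta P',\qquad \Theta=E_L\sum_{t\ge2}\beta^{t-1}\theta_{k_t}.$$
All tastes after date 1 are at most $9\delta$, so $\Theta=o(1)$. The bounds $\underline P\le P\le\overline P$, applied to $P'$, give $T=o(1)$.

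Adding a constant to all actions preserves (1). Adding $\log(1+\eta)$ shows that the supremum of the terms $t\ge2$ in the first expectation in (4), over incentive compatible continuations, is
$$T(\eta)=(1+\eta)T+\Theta(1+\eta)\log(1+\eta).$$

Let $\sigma$ be the least positive initial or transition probability of the automaton. Since $\ell(u_t)>0$, we have $\ell(u_t)\ge\sigma^t$. By (2),
$$\delta\sigma^t/16\ \le\ \delta(1-\eta^*r(u_t))\ \le\ \delta. \tag{5}$$
Put $b_t=\log(\delta\sigma^t/16)$. For $\eta\in[1/4,1/3]$ define
$$g(\eta)=\tfrac12\Big\{J(1+\eta)+J(2-\eta)+T(\eta)+\sum_{t\ge2}\beta^{t-1}E\max_{b_t\le a\le0}\big[\delta(1-\eta r(u_t))a-e^a\big]\Big\}.$$
By (5), the bounds on $a$ do not lower the maxima at $\eta=\eta^*$. So (4) gives $P\le g(\eta^*)$.

The derivative of $J(1+\eta)+J(2-\eta)$ on this interval is at most $\log(4/5)$. The other terms have Lipschitz constants $o(1)$, since $\delta\sum_t\beta^{t-1}|b_t|=o(1)$. Thus $g$ is strictly decreasing for small $\delta$.

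*Step 2: $P=g(\eta^*)$ for small $\delta$.* At date 1 offer $a_L=\log(1+\eta^*)$ and $a_H=\log(2-\eta^*)$. Then $a_H-a_L\ge\log(5/4)$. Fix an integer $n\ge1$.

After report $H$, ignore further reports and set
$$a_t=\max\{\log[\delta(1-\eta^*r(u_t))],\,-n\}.$$
These actions lie in $[b_t,0]$. They give each of $L$ and $H$ a discounted continuation utility of $o(1)$.

After report $L$, use a continuation in $\Omega_1$ that attains $T(\eta^*)$ to within $\delta/n$. Add to it the constant that maximizes this objective. Its discounted cost is then $(1+\eta^*)\Theta=o(1)$, so the utility it gives type $L$ is also $o(1)$. A lying type $H$ is in state rej at date 2 and optimally reports truthfully thereafter. Type $L$ is in that state with probability $1/2$, and $\delta a\le e^a$. So the liar's continuation utility is at most $2(1+\eta^*)\Theta=o(1)$.

All these bounds are uniform in $n$. Type $L$ therefore gains $G=a_H-a_L+o(1)>0$ by reporting $H$. Moreover, $F-\eta^*G/2\to g(\eta^*)$ as $n\to\infty$, by (4) and dominated convergence.

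Now take $u$ with $r(u)>3$ and add punishment $(u,G/r(u))$. Type $L$ becomes indifferent. Type $H$ prefers the truth by at least $2(a_H-a_L)-G/3-o(1)>0$. Assign the other initial states their preferred options. The resulting plan is in $\Omega_1$. In terms of $F$ and $G$ before the punishment, its value is at least
$$F-\frac{G}{2r(u)}=\Big(F-\frac{\eta^*}2G\Big)-\frac G2\Big(\frac1{r(u)}-\eta^*\Big).$$
Letting $r(u)\to r^*$ and $n\to\infty$ gives $P\ge g(\eta^*)$.

*Step 3.* Fix a rational $\delta$ small enough for Steps 1 and 2. By Theorem 4(1), whose proof below is independent of this one, $T$ is approximable from below. The other terms of $g$ are computable, since the series has an explicit tail bound. So $g(\eta)$ is approximable from below, uniformly in rational $\eta$.

Suppose $P$ were approximable from above. We could then list the rationals $\eta\in[1/4,1/3]$ with $g(\eta)>P$. These are exactly the ones below $\eta^*$. Hence $\eta^*$ would be approximable from below, a contradiction. □

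**Proof of Lemma 2.** Divide $\{1,\dots,K\}$ into consecutive blocks $0,1,\dots,m$. Block 0 has three states and the others have $n+2$. Let $z_s$ be the second state of block $s$, and define
$$\Delta^s_jw=w_{z_s+j}-(j+1)w_{z_s}+j\,w_{z_s-1}.$$
Here $j=1$ if $s=0$, and $j=1,\dots,n$ otherwise. Thus $\Delta^0w$ is a scalar and $\Delta^sw\in\mathbb R^n$ for $s\ge1$. Each $\Delta^s$ vanishes on vectors that are affine in $k$ on block $s$. Put
$$Dw=c\,\Delta^0w+\sum_{s=1}^mM_s\Delta^sw.$$
Define $B$ by $(Bw)_{z_s+j}=(Dw)_j$ for $s\ge1$ and $1\le j\le n$, with all other rows zero. Then $B$ annihilates affine vectors, and
$$\Delta^0B=0,\qquad \Delta^sB=D\quad(s\ge1).$$
Let $U$ have all entries $1/K$ and set $\pi=U+eB$. Choose the rational $e>0$ so small that $\pi>0$ and $e\sum_s\|M_s\|<1$ in operator norm. The rows of $\pi$ sum to one.

*Part 1.* Let $w$ be the promise of a plan in $\Omega_1$, and $w^s$ its continuation promise after report $z_s$. The only negative coefficient of $\Delta_j^s$ is at $z_s$, where constraint (1) for $l=z_s$ is an equality. Applying $\Delta^s$ to that constraint gives
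$$\Delta^0w\ge0,\qquad \Delta^sw\ge\beta e\,Dw^s\quad(s\ge1).$$
For every word $u$, both $x^\top M_u$ and $x^\top M_uc$ are non-negative. Hence
$$x^\top M_uDw\ \ge\ \beta e\sum_{s=1}^m x^\top M_uM_sDw^s.$$
Iterate $t$ times from the empty word. Promises are bounded, so the right side is $O\big((e\sum_s\|M_s\|)^t\big)$ and tends to zero. Thus $x^\top Dw\ge0$. Costs are non-negative, so $V(-D^\top x)\le0$.

*Part 2.* Let $W$ be the set of promises of bounded real-valued plans that satisfy (1) after every history, ignoring the restriction to $A$. It is a convex cone containing $\pm\theta$. It is closed under $\pi$, by delaying a plan one period. It is closed under coordinatewise maxima, by letting the agent choose between plans. Since $\pi\theta$ is a positive constant vector, $W$ contains all affine vectors. Since $eBw=\pi w-Uw$, it is closed under $B$.

We claim that for every word $u$ some $w\in W$ has $Dw=M_uc$. For the empty word take $w_k=\max\{k-z_0,0\}$. Suppose $Dw'=M_uc$. Let block $s\ge1$ have endpoints $k^-$ and $k^+$, and put
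$$w_k=\max\big\{(Bw')_k,\ \Lambda(k-k^+-\tfrac12),\ \Lambda(k^--\tfrac12-k)\big\}.$$
Then $w\in W$. For large $\Lambda$, it equals $Bw'$ on block $s$ and is affine on each other block. So $Dw=M_sM_uc$, which proves the claim.

Suppose $x^\top M_uc<0$. Take a plan $\{a_t\}$ whose promise has $Dw=M_uc$, an upper bound $\bar a$ on its actions, and any $a^\circ\in A$. For $\lambda>0$, the plan $a^\circ+\lambda(a_t-\bar a)$ is in $\Omega_1$ and costs at most $C(a^\circ)/(1-\beta)$. Constant plans have affine promises, which $D$ annihilates. The weighted utility is therefore $-\lambda x^\top M_uc$, which tends to $\infty$ with $\lambda$. □

**Proof of Theorem 3.** For part 1, apply Lemma 2 to the data of Lemma 3 and put $\mu(z)=-D^\top x(z)$. Then $K=3(4d+36)+3$, and $\mu(z)\in\operatorname{Dom}V$ exactly when $z\in X$. If $\mu$ were not injective, the non-empty set $X$ would contain a line.

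For part 2, take the six $7\times7$ matrices of Theorem B1(2) and $c=\frac17\mathbf 1-e_1$, where $e_1$ is the first unit vector. Then $K=6\cdot9+3$. For a probability vector $x$, Lemma 2 gives $V(-D^\top x)=\infty$ exactly when $x^\top M_ue_1>1/7$ for some $u$. □

**Proof of Theorem 4.** We treat the two parts together. In case 1, $I$ is the given interval, $a^\circ$ is its upper endpoint and $P^\circ=P_I$. In case 2, $I=(-\infty,-1]$, $a^\circ=-1$ and $P^\circ=P$. Let $w^\circ$ be the promise of the constant plan $a^\circ$.

*Step 1: continuation sets.* Following Abreu, Pearce and Stacchetti (1990), let $\mathcal B(Z)$ be the set of coordinatewise maxima
$$\max_{1\le l\le K}\Big[\theta a_l+\beta\sum_sp_s\pi^sw_{l,s}\Big],\qquad a_l\in I,\quad w_{l,s}\in Z.$$
Options can be relabelled so that type $l$ takes option $l$. Hence $\mathcal B$ maps rational polyhedra to rational polyhedra, and does so effectively.

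In case 1, let $Z^0$ be the cube centered at zero with radius $\max_k\theta_k\max_I|a|/(1-\beta)$. In case 2, let $Z^0=w^\circ-\mathbb R^K_+$. The sets $Z^i=\mathcal B^i(Z^0)$ decrease. The sets $Z_i=\mathcal B^i(\{w^\circ\})\subset Z^i$ increase, and their elements are delivered by plans in $\Omega_1$ with actions in $I$. We claim that
$$Z^\infty:=\bigcap_iZ^i=\operatorname{cl}\bigcup_iZ_i. \tag{6}$$
In case 1 this holds because $\mathcal B$ contracts the Hausdorff distance in the sup norm by the factor $\beta$.

In case 2 we adapt the contraction argument of Birkhoff (1957). Write promises as $w^\circ-h$. The recursion becomes
$$h=\min_l\Big[\theta x_l+\beta\sum_sp_s\pi^sh_{l,s}\Big],\qquad x_l\ge0.$$
Let $\underline\pi$ be the least transition probability and $\kappa=\max\{1/\underline\pi,\ \max_{j,k}\theta_j/\theta_k\}$. For $i\ge1$, each $h\in w^\circ-Z^i$ satisfies $h_j\le\kappa h_k$ for all $j,k$. We show that there is $\hat h$ in the cone $w^\circ-Z_i$ with
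$$h\le\hat h\le(1+\epsilon_i)h,\qquad \epsilon_i=\kappa^2(1-\underline\pi/\kappa)^{i-1}.$$
For $i=1$, take the least multiple of $\theta$ above $h$. Now take such a pair at level $i$, with $h\ne0$. The ratio $(\pi^s\hat h)_k/(\pi^sh)_k$ is an average of the numbers $\hat h_j/h_j$, with every weight at least $\underline\pi/\kappa$. These ratios are therefore at least one and differ across $k$ by at most $\epsilon_{i+1}$. After dividing $\hat h$ by the least of them,
$$\pi^sh\le\pi^s\hat h\le(1+\epsilon_{i+1})\pi^sh.$$
Do this for each non-zero continuation $h_{l,s}$. Sums and minima preserve the inequalities, which completes the induction and proves (6).

*Step 2: finite programs.* Let $\Pi_n(Z)$ be the supremum of expected lifetime utility less the expected discounted cost of dates $1,\dots,n$. The variables are the actions at those dates and the date $n+1$ promises. The promises lie in $Z$. The actions lie in $I$ in case 1 and in $A$ in case 2. Constraint (1) is imposed through date $n$.

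For closed $Z\subset Z^0$, upper level sets are compact, with computable bounds. In case 2 this follows because every history has positive probability, terminal promises are bounded above, and $\theta_ka-C(a)\to-\infty$ at both ends of $A$. So $\Pi_n(Z^i)$ and $\Pi_n(Z_i)$ are maxima of computable continuous functions over explicit polytopes, and are computable.

Both converge to $\Pi_n(Z^\infty)$ as $i\to\infty$. For $Z^i$ this follows from compactness. For $Z_i$, take the feasible point with constant action $a^\circ$ and the same relative interior point of $Z^\infty$ at every terminal history. Mix any feasible point with a small amount of it. All terminal promises then lie in the relative interior of $Z^\infty$. By (6) and convexity they lie in some $Z_i$. By concavity the loss is small.

*Step 3: bounds.* Delivering the terminal promises with actions in $I$ gives
$$P^\circ\ \ge\ \Pi_n(Z_i)-\beta^nC(a^\circ)/(1-\beta). \tag{7}$$
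We claim that there is a computable sequence $\tau_n\to0$ with
$$P^\circ\ \le\ \Pi_n(Z^i)+\tau_n. \tag{8}$$
In case 1, take $\tau_n=0$.

In case 2, note that $\theta_ka-C(a)\le\frac12J(2\theta_k)-\frac12C(a)$. So plans at least as good as the constant plan have a computable bound on their cost. They satisfy $a_t\le\Lambda t$ for a computable $\Lambda\ge0$. This is immediate if $\gamma>1$. For the logarithm it follows from the cost bound, since the probabilities of histories have an exponential lower bound.

Subtract $\Lambda t+1$ from the action at each date $t>n$. This preserves (1) and puts all later actions in $I$. All promises after date $n$ are then in $Z^0$, and hence in every $Z^i$. The utility lost is at most
$$\tau_n=\max_k\theta_k\sum_{t>n}\beta^{t-1}(\Lambda t+1),$$
which proves (8).

The algorithm searches over $(n,i)$ until the bounds (7) and (8) are within the required tolerance. By Step 2 it halts. □

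## Appendix B: Automata

We use the following results of Rote (2024, Theorems 2(a) and 1(b)).

**Theorem B1.** *1) No algorithm, given four rational stochastic $6\times6$ matrices, a rational probability vector $x$ and a rational $f\in[0,1]^6$, decides whether $x^\top M_uf>1/2$ for some word $u$. 2) There are six fixed rational stochastic $7\times7$ matrices for which no algorithm, given a rational probability vector $x$, decides whether $x^\top M_ue_1>1/7$ for some word $u$.*

**Proof of Lemma 1.** We first describe a construction based on repeated rounds, in the manner of Freivalds (1981) and Condon and Lipton (1989). Take rational substochastic matrices $N_s$, a rational probability vector $x_0$, and rational vectors $g_1,g_2\ge0$ with $g_1+g_2\le\mathbf 1$. Put $f_i(u)=x_0^\top N_ug_i$, and suppose that $f_1+f_2$ is not identically zero.

Add an idle state, which receives the missing probability of each $N_s$ and is unchanged by the old letters. Add acc, rej and a new letter $\diamond$ that ends a round. On $\diamond$, an original state $k$ moves to acc with probability $g_1(k)$, to rej with probability $g_2(k)$, and otherwise to a draw from $x_0$. The idle state moves to a draw from $x_0$. This automaton, started from $x_0$, has value
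$$\rho=\sup\Big\{\frac{f_1(u)}{f_1(u)+f_2(u)}:f_1(u)+f_2(u)>0\Big\}. \tag{9}$$
Indeed, in each round at most this share of the absorbed probability goes to acc. Conversely, along the words $(u\diamond)^n$ we have $\ell\to0$, and $q$ tends to the ratio for $u$. If $g_1+g_2\le\frac12\mathbf 1$, then $\ell$ is always positive.

*Part 1.* We amplify as in Gimbert and Oualhadj (2010). Take an instance of Theorem B1(1). Use seven states and five letters, with block diagonal matrices
$$N_s=M_s\oplus1\quad(s=1,\dots,4),\qquad N_\#=(fx^\top)\oplus\tfrac12.$$
Let $x_0=(x/R,\,1-1/R)$. Let $g_1$ indicate the first six states and $g_2$ the seventh. For $u=u_1\#\cdots u_n\#u_{n+1}$, where no $u_i$ contains $\#$,
$$f_1(u)=\frac1R\prod_{i=1}^nx^\top M_{u_i}f,\qquad f_2(u)=\Big(1-\frac1R\Big)2^{-n}.$$
If no factor can exceed $1/2$, then (9) is at most $1/R$. If one does, repeating it shows that (9) equals one. The automaton has ten states and six letters.

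*Part 2.* Let $\omega\in(0,1)$ be a non-computable number that is the supremum of a computable sequence of dyadic rationals $\omega_n\in[0,1)$ (Specker 1949). Counter machines can compute every computable function (Minsky 1967). So there is a deterministic counter machine with print instructions that, started with $n$ in its first counter, prints the binary digits of $\omega_n$ and halts.

Encode a run as a word listing its configurations. Each configuration is an instruction label followed by the counters in unary. Call a word *well formed* if it starts and ends correctly and its labels follow the program, given which listed counters are zero. A finite automaton checks this. For a well formed word $u$, let $\omega(u)\in[0,1)$ be the printed number. Let $d_{t,i}$ be the listed change in counter $i$ at step $t$, less the change that the program prescribes. Define
$$f_1(u)=1+\omega(u),\qquad f_2(u)=\prod_{t,i}\frac{4^{d_{t,i}}+4^{-d_{t,i}}}2,$$
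and set both to zero on other words.

Each function is a sum of non-negative rational path weights in a finite automaton, and so has the form $x_0^\top N_ug$. For $\omega(u)$, a path selects a printed digit 1 and collects a factor $1/2$ for each digit up to and including it. For $f_2$, a path selects a sign for each pair $(t,i)$, with weight $1/2$. It collects the corresponding powers of 4 as it reads configurations $t$ and $t+1$. It needs to remember only the signs of two consecutive steps.

Take the direct sum of the two representations. Multiply all matrices by one small constant, normalize $x_0$, and multiply $g_1$ and $g_2$ by one small constant. This meets the requirements of the construction, with $g_1+g_2\le\frac12\mathbf 1$, and leaves $f_1/f_2$ unchanged.

On a true run $f_1/f_2=1+\omega_n$. On any other well formed word, $f_1/f_2\le2/(17/8)<1$. Hence (9) gives $\rho=(1+\omega)/(2+\omega)$. This lies in $(1/2,2/3)$ and is not computable. □

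**Proof of Lemma 3.** Rescale so that $\|z\|_1\le1$ on $X$, and write $\hat z=(z,1)$. Take a countable dense subset of
$$\{y\in[-1,1]^{d+1}:y\cdot\hat z\ge0\text{ for all }z\in X\}.$$
List it as $y^0,y^1,\dots$, with each element repeated infinitely often.

We first store this sequence in one vector. Put $k_i=2^{i^2}$, and let sine and cosine act coordinatewise. The period of the sine is less than 8. So we can choose $\phi^i\in\mathbb R^{d+1}$ successively, with $\sin(k_i\phi^i)=y^i$ and $\|\phi^i-\phi^{i-1}\|_\infty\le4/k_i$. The limit $\phi$ satisfies $\|\phi-\phi^i\|_\infty\le8/k_{i+1}$. Hence
$$\|\sin(k_i\phi)-y^i\|_\infty\le4^{1-i}. \tag{10}$$

For non-negative integers $i,j,k$, define
$$\Phi_z(i,j,k)=\hat z\cdot\sin(k\phi)+2\big[(j-i^2)^2+(k-2^j)^2+4^{1-i}\big].$$
Let $z\in X$, so that $\|\hat z\|_1\le2$. If either square is non-zero, then $\Phi_z\ge0$. Otherwise $k=k_i$, and (10) gives $\Phi_z\ge y^i\cdot\hat z\ge0$. If $z\notin X$, strict separation gives a listed $y$ with $y\cdot\hat z<0$. Along its repetitions, $\Phi_z(i,i^2,k_i)\to y\cdot\hat z$. Thus $z\in X$ exactly when $\Phi_z\ge0$ everywhere.

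Let $\psi(i,j,k)$ be the vector of the $2d+2$ coordinates of $\sin(k\phi)$ and $\cos(k\phi)$ and the fifteen functions
$$1,\ i,\ i^2,\ i^3,\ i^4,\ j,\ ij,\ i^2j,\ j^2,\ k,\ k^2,\ 2^j,\ k2^j,\ 4^j,\ 4^{-i}.$$
Raising $i$, $j$ or $k$ by one multiplies $\psi$ by a constant matrix $N_1$, $N_2$ or $N_3$. With $b=\psi(0,0,0)$, the vectors $N_ub$ are therefore exactly the values of $\psi$. Also, $\Phi_z=\chi(z)\cdot\psi$ for an affine map $\chi$.

It remains to remove negative entries, a standard step in automata theory (see Turakainen 1969). Write $N_s=N_s^+-N_s^-$ with both parts non-negative, and set
$$M_s=\begin{pmatrix}N_s^+&N_s^-\\N_s^-&N_s^+\end{pmatrix},\qquad c=\begin{pmatrix}b\\-b\end{pmatrix},\qquad x(z)=\begin{pmatrix}\Lambda\mathbf 1+\chi(z)\\ \Lambda\mathbf 1\end{pmatrix}.$$
Then $M_uc=(N_ub,-N_ub)$, so $x(z)^\top M_uc=\chi(z)\cdot N_ub$. For large $\Lambda$, $x(z)\ge0$ on $X$. The dimension is $2(2d+17)=4d+34$. □
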